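# A √d Threshold for Agnostic Learning of Weakly Coupled Ising Models of Logarithmic Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow Liu algorithm finds the best tree model for any data distribution. Heinemann and Globerson extended it to high girth models with weak interactions, where loopy belief propagation is accurate. Their guarantees require the data to come from such a model.

We ask how well these models can be fitted to arbitrary binary data. Consider Ising models on $p$ variables with degree at most $d$, girth above $g$ and interactions of size at most $1/(8d)$. Measure a model by its gain in log likelihood over the best product distribution. We give a randomized polynomial time algorithm that always returns a model in this class. Its gain is within a factor $O(\sqrt d)$ of the best possible, up to sampling error, for every $g\ge4$. For large $d$ and $g=\Theta(\log_d p)$, we prove that this factor is optimal up to an absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

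The same method improves the approximation factor for the maximum subgraph without 4-cycles from $p^{1/3+\epsilon}$ to $O(p^{1/6})$.

## 1. Introduction

A learned graphical model is useful only if one can perform inference in it. Trees are the classical way to ensure this, and the algorithm of Chow and Liu (1968) learns them *agnostically*: whatever distribution produced the data, it returns the tree of highest likelihood.

Heinemann and Globerson (2014) proposed a richer class, namely models with high girth and correlation decay. Their Extended Chow Liu algorithm (ECL) scans the pairs of variables by decreasing mutual information, and adds each edge that closes no short cycle. They prove that this works when the true distribution belongs to the class, and they point to this assumption as a limitation. They also identify the obstacle to maximizing likelihood directly: finding a maximum weight subgraph of given girth is NP hard.

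This leaves open what can be achieved for arbitrary data. The analogous question for bounded treewidth was studied by Karger and Srebro (2001), whose measure of quality we adopt. If the best model has degree $d$, a spanning tree captures an $\Omega(1/d)$ fraction of its edge weight. The greedy rule does no better in the worst case. To see this, add a slightly heavier spanning star to a $d$-regular graph of high girth. ECL picks the star and can add nothing else.

The closest earlier work is that of Kortsarz, Langberg and Nutov (2008) on large subgraphs without cycles of length $2k$. They obtain the approximation factor $p^{1/k-1/(k(2k-1))+\epsilon}$, together with APX hardness. We know of no earlier superconstant hardness for the maximum high girth subgraph. Such results are known for the related problem of minimum spanners (Dinitz et al., 2012).

We show that, when the girth is part of the input, the answer is $\Theta(\sqrt d)$. The algorithm uses the fact that a tree of degree $d$ has spectral radius at most $2\sqrt d$ (Kesten, 1959). This gives convex constraints that every high girth graph satisfies. We solve the resulting relaxation, use it to thin the candidate edges at random, and run the greedy rule on what remains.

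The lower bound superimposes many Ramanujan graphs on one vertex set, arranged as the directions of a product of trees. Each has high girth, but mixing them at degree much above $\sqrt d$ creates a short cycle. A dense high girth subgraph must therefore choose a direction at each vertex. We make this choice encode an NP hard system of equations.

## 2. Problem Formulation

An Ising model on $\{-1,1\}^p$ with edge set $E$ is
$$p(x;\theta)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_i h_ix_i\Big).$$
Fix integers $1\le d\le p$ and $4\le g\le p$, and a rational $0<\zeta\le 1/(8d)$. Call a graph *admissible* if it has maximum degree at most $d$ and no cycle of length at most $g$. Let $\mathcal M(d,g,\zeta)$ be the set of models with an admissible graph, $|J_{ij}|\le\zeta$, and arbitrary fields.

The interaction bound of Heinemann and Globerson is stricter than $1/(8d)$, so their regime is covered. Conditioning only changes the fields. Hence loopy belief propagation computes the single variable conditionals of these models with error exponentially small in $g$ (e.g., see Mézard and Montanari, 2009).

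We receive $n\ge2$ IID samples from an arbitrary distribution $p^*$ on $\{-1,1\}^p$. Let $L^*(\theta)=\mathbb E_{p^*}\ln p(x;\theta)$, and let $L_0^*$ be its supremum over models without edges. Define
$$\mathrm{gain}^*(\theta)=L^*(\theta)-L_0^*,\qquad \mathrm{OPT}^*=\sup_{\theta\in\mathcal M(d,g,\zeta)}\mathrm{gain}^*(\theta).$$
Throughout,
$$k=\lfloor g/2\rfloor,\qquad \gamma=\frac{k-1}{2k-1}<\frac12 .$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $p^*$ and $0<\delta<1$, Algorithm 1 below runs in time polynomial in its input size and $\ln(1/\delta)$, and returns $\hat\theta\in\mathcal M(d,g,\zeta)$. With probability at least $1-\delta$,*
$$\mathrm{gain}^*(\hat\theta)\ \ge\ \frac{\mathrm{OPT}^*}{C\,d^{\gamma}}-Cp\ln n\,\sqrt{\frac{\ln(p/\delta)}{n}} .$$

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,d_0>0$ such that, for every fixed $d\ge d_0$ and $0<\zeta\le1/(8d)$, the following holds for some $\epsilon>0$. No randomized algorithm, given $g$ and samples from an arbitrary $p^*$, runs in time polynomial in $p$ and returns with probability $2/3$ a model $\hat\theta\in\mathcal M(d,g,\zeta)$ with*
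$$\mathrm{gain}^*(\hat\theta)\ \ge\ \frac{\mathrm{OPT}^*}{c\sqrt d}-\epsilon p .$$
*This remains true when the inputs are restricted to $g=\Theta(\log_d p)$.*

## 3. The Thinned Chow Liu Algorithm

Let $\hat p$ be the empirical distribution mixed with the uniform one, with weights $1-1/n$ and $1/n$. Let $\mu_i$, $v_i=1-\mu_i^2$ and $c_{ij}$ be its means, variances and covariances. The weight of a pair is
$$w_{ij}=\max_{|J|\le\zeta}\ \big(Jc_{ij}-16J^2v_iv_j\big)\ \ge 0. \tag{3.1}$$
Given an edge set $E$, we set the parameters in closed form:
$$J_{ij}=\text{the maximizer in (3.1)},\qquad h_i=\tanh^{-1}\mu_i-\sum_{j:\,ij\in E}J_{ij}\mu_j. \tag{3.2}$$

To choose $E$, list all pairs as $e_1,\dots,e_M$ by nonincreasing weight, and let $E_i=\{e_1,\dots,e_i\}$. For $z\in[0,1]^M$, write $z(E_i)=\sum_{e\in E_i}z_e$. Let $A_i(z)$ be the symmetric $p\times p$ matrix with entry $z_e$ at each $e\in E_i$ and zero elsewhere. Consider the program
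$$\begin{aligned}\max_{z\in[0,1]^M}\ &\sum_e w_ez_e\\ \text{s.t. }\ &\textstyle\sum_{e\ni u}z_e\le d&&\text{for all vertices }u,\\ &\operatorname{tr}A_i(z)^{2j}\le 2(4d)^{j-1}z(E_i)&&\text{for all }i\le M,\ 2\le j\le k.\end{aligned}\tag{3.3}$$

Each trace is a power of a Schatten norm, so the feasible set is convex. It contains the cube $[0,1/p]^M$, since there $\|A_i\|\le1$ and $\operatorname{tr}A_i^2\le 2z(E_i)$. Membership can be tested exactly in polynomial time. The ellipsoid method therefore finds a feasible point with at least half the optimal value in polynomial time (Grötschel et al., 1988).

**Algorithm 1** (Thinned Chow Liu)

1. Compute the weights (3.1) and such a point $z$. Set $\rho=d^{-\gamma}/4$.
2. Split the vertices into two sides uniformly at random. Keep each crossing pair $e$ independently with probability $\rho z_e$.
3. Scan the kept pairs in the order $e_1,e_2,\dots$, and accept each one that leaves the accepted graph admissible.
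4. Repeat steps 2 and 3 independently $\lceil48d^\gamma\ln(2/\delta)\rceil$ times. Return the heaviest graph found, with the parameters (3.2).

## 4. Theoretical Analysis

We first show that the algorithm finds a heavy graph. We then relate weight to likelihood, and finally account for sampling error.

### 4.1. Structure Approximation

**Theorem 3.** *For any nonnegative weights, let $W_d$ be the maximum weight of an admissible graph. With probability at least $1-\delta/2$, Algorithm 1 run with these weights finds an admissible graph of weight at least $W_d/(48d^\gamma)$.*

The proof uses two lemmas.

**Lemma 1.** *The indicator vector of an admissible graph is feasible for (3.3).*

*Proof.* Let $A$ be the adjacency matrix of its restriction to $E_i$. Fix a vertex $u$, and let $T$ be the adjacency operator of the universal cover rooted at $u$. Write $T=B+B^*$, where $B$ sends a vertex to the sum of its children. Then $\|B\|^2\le d$, so $\|T\|^2\le4d$.

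A closed walk of length $2j\le g$ traverses no cycle, so it lifts to a closed walk in the cover. Thus
$$(A^{2j})_{uu}=(T^{2j})_{uu}\le(4d)^{j-1}(T^2)_{uu}=(4d)^{j-1}\deg(u).$$
Summing over $u$ gives the claim. ∎

**Lemma 2.** *For every $i$, one run of steps 2 and 3 accepts at least $\rho z(E_i)/3$ pairs of $E_i$ in expectation.*

*Proof.* The expected number of kept pairs in $E_i$ is $K=\rho z(E_i)/2$.

Given that $e$ is kept, each endpoint meets at most $\rho d/2$ other kept pairs in expectation. By Markov's inequality, the degree bound rejects $e$ with probability at most $\rho\le1/4$.

A pair of $E_i$ rejected by the girth bound is the last edge of a kept cycle in $E_i$. That cycle has length $2j$ for some $2\le j\le k$, and different pairs give different cycles. A fixed cycle of length $2j$ is kept with probability $2^{1-2j}\rho^{2j}\prod z_e$, and it contributes $4j\prod z_e$ to the trace. So the expected number of kept cycles is at most
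$$\sum_{j=2}^k\frac{2^{1-2j}\rho^{2j}}{4j}\operatorname{tr}A_i(z)^{2j}\ \le\ K\sum_{j=2}^k\frac{\rho^{2j-1}d^{j-1}}{2j}\ \le\ K\sum_{j\ge2}\frac{4^{1-2j}}{2j}\ <\ \frac K{100}.$$
Here we used $\gamma(2j-1)\ge j-1$ for $j\le k$. At least $0.74K$ pairs are therefore accepted in expectation. ∎

*Proof of Theorem 3.* With $w_{e_{M+1}}=0$, any graph $E$ has weight $w(E)=\sum_i(w_{e_i}-w_{e_{i+1}})|E\cap E_i|$. By the two lemmas, one run has expected weight at least $(\rho/3)\sum_e w_ez_e\ge W_d/(24d^\gamma)$. Its weight never exceeds $W_d$. It therefore reaches $W_d/(48d^\gamma)$ with probability at least $1/(48d^\gamma)$, and step 4 amplifies this. ∎

### 4.2. From Weights to Likelihood

**Lemma 3.** *Take any distribution with all $|\mu_i|<1$, and define gains, weights and the parameters (3.2) with respect to it. Let $E$ be admissible. The model (3.2) on $E$ has gain at least $w(E)$. Every model on $E$ with $|J_{ij}|\le\zeta$ has gain at most $128\,w(E)$.*

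*Proof.* Let $\nu$ be the product distribution with means $\mu_i$, and let $y_i=x_i-\mu_i$. Every model on $E$ is proportional to $\nu(x)\exp(\sum_E J_{ij}y_iy_j+b\cdot y)$ for some vector $b$, and (3.2) corresponds to $b=0$. Its gain is
$$\sum_{E}J_{ij}c_{ij}-\Phi(J,b),\qquad \Phi(J,b)=\ln\mathbb E_\nu\exp\Big(\sum_EJ_{ij}y_iy_j+b\cdot y\Big).$$
Put $Q=\sum_EJ_{ij}^2v_iv_j$. We prove
$$\Phi(J,0)\le16Q,\qquad \Phi(J,b)\ge Q/8\ \text{ for all }b. \tag{4.1}$$
The lemma follows, since $Jc-J^2v/8=128(J'c-16J'^2v)$ for $J'=J/128$.

*Upper bound.* Let $\xi_i$ be independent centered Gaussians with variances $s_i=4v_i$. Let $K$ be a symmetric matrix with nonnegative diagonal and absolute row sums at most $1/8$. We claim that
$$\mathbb E_\nu e^{y^\top Ky/2}\le\mathbb E\,e^{\xi^\top K\xi/2}.$$
Set $\kappa=K_{pp}$, $\lambda=\sum_{j<p}K_{pj}y_j$ and $u=\kappa y_p^2/2+\lambda y_p$. Then $|u|\le1/2$ and $|u|\le(\kappa+|\lambda|)|y_p|$. From $e^u\le1+u+u^2$ we get
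$$\mathbb E_{y_p}e^u\le\exp\Big(\frac{\kappa v_p}2+2\kappa^2v_p+2\lambda^2v_p\Big)\le(1-\kappa s_p)^{-1/2}\exp\frac{s_p\lambda^2}{2(1-\kappa s_p)}.$$
The right side is exactly the corresponding integral over $\xi_p$. The remaining quadratic form has matrix $K_{ij}+s_pK_{ip}K_{pj}/(1-\kappa s_p)$. Its diagonal is nonnegative. Its absolute row sums are at most $1/8$, because $s_p(1/8-\kappa)\le1-\kappa s_p$. The claim follows by induction on the dimension.

Apply it to $K=J$. The matrix $B_{ij}=\sqrt{s_is_j}J_{ij}$ has trace zero and norm at most $1/2$. Hence
$$\Phi(J,0)\le-\tfrac12\ln\det(I-B)\le\tfrac12\operatorname{tr}B^2=16Q.$$

*Lower bound.* Choose a cut $(V_1,V_2)$ whose edges contribute $Q'\ge Q/2$ to $Q$. For $i\in V_1$ let $\lambda_i=\sum_{j\in V_2}J_{ij}y_j$. Define a distribution $\nu'$ as follows. Draw $x_{V_2}$ from $\nu$, and then draw each $x_i$ with $i\in V_1$ independently from $\nu_i(x_i)(1+y_i\lambda_i/2)$.

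Under $\nu'$, every $y_i$ has mean zero, and a cut edge has $\mathbb E y_iy_j=J_{ij}v_iv_j/2$. An edge inside $V_2$ has covariance zero. So does an edge inside $V_1$, since its endpoints have no common neighbor. Bounding each conditional KL divergence by the $\chi^2$ divergence gives $D_{KL}(\nu'\|\nu)\le\sum_{i\in V_1}v_i\mathbb E\lambda_i^2/4=Q'/4$. The Gibbs variational principle now yields $\Phi(J,b)\ge Q'/2-Q'/4\ge Q/8$. ∎

### 4.3. Finite Samples

*Proof of Theorem 1.* By Theorem 3 and Lemma 3, with probability $1-\delta/2$ the gain of $\hat\theta$ under $\hat p$ is within a factor $6144\,d^\gamma$ of the optimum under $\hat p$.

Let $H=1+\ln n$. Since $|\mu_i|\le1-1/n$, both $\hat\theta$ and the best product model for $\hat p$ have all $|h_i|\le H$. By Hoeffding's inequality, with probability $1-\delta/2$ all first and second moments of $\hat p$ and $p^*$ differ by at most $\eta=O(\sqrt{\ln(p/\delta)/n})$. Log likelihood is affine in these moments. So for models in $\mathcal M$ with all $|h_i|\le H$, the two log likelihoods differ by at most $\eta p(H+1)$.

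Larger fields are of little use. Indeed,
$$\partial L^*/\partial h_i=\mathbb E_{p^*}x_i-\mathbb E_\theta x_i\le1-\tanh(h_i-1/8)\le2e^{1/4-2h_i},$$
and a symmetric bound holds for negative fields. Clipping all fields to $[-H,H]$ therefore lowers $L^*$ by at most $p/n^2$. This applies to product models as well. Passing from $\hat p$ to $p^*$ thus costs $O(\eta pH+p/n^2)$ in total. ∎

## 5. A Matching Lower Bound

Theorem 2 will follow from a statement about unweighted graphs.

**Theorem 4.** *There are absolute constants $c_1,C_1,d_0>0$ such that, for every fixed $d\ge d_0$, a randomized polynomial time reduction maps a Boolean formula to a graph $G$ on $p$ vertices with maximum degree at most $d^2$, and an integer $g=\Theta(\log_dp)$. With probability at least $0.99$:*

- *If the formula is satisfiable, $G$ has an admissible subgraph with at least $c_1dp$ edges.*
- *If it is not, every subgraph of $G$ of girth above $g$, of any maximum degree, has at most $C_1\sqrt d\,p$ edges.*

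Let $q$ be the largest number of the form $3^{2i+1}$ with $q+1\le d$, and put $\Delta=q+1\ge d/9$. Let $\Sigma$ be the group of nonzero squares in $\mathbb F_q$. It is cyclic of odd order $\ell=(q-1)/2$. We call its elements *labels*.

### 5.1. A Hard System of Equations

A *system* has $m$ left and $m$ right variables, with values in $\Sigma$. An equation $e=(u,u',a)$ requires $\sigma_{u'}=a\sigma_u$, where $u$ is on the left and $u'$ is on the right. Equations have weights $\pi_e\ge0$ that sum to one at every variable. The *value* is the largest satisfiable weight divided by $m$.

**Lemma 4.** *For every sufficiently large fixed $\ell$, it is NP hard to distinguish systems of value at least $1/50$ from systems of value at most $\ell^{-1/2}$.*

*Proof.* We combine two published results, in a way that is by now standard (cf. Bhangale and Khot, 2019).

The first is a consequence of the 2-to-2 games theorem (Dinur et al., 2018; Khot et al., 2018). For every $\beta>0$, it is NP hard to distinguish unique games of value at least $1/3$ from those of value at most $\beta$, over an alphabet depending on $\beta$.

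The second is the reduction of Khot et al. (2007, Section 11) from unique games to weighted difference equations modulo $\ell$. Its soundness rests on Mossel et al. (2010), and makes no use of near perfect completeness. For a correlation parameter $\tau\in(0,1)$ and any $\epsilon>0$, it maps games of sufficiently small value to instances of value at most $\ell^{-(1-\tau)/(1+\tau)}+\epsilon$.

The test in this reduction picks two independent constraints at a random vertex, and compares two long codes at $\tau$-correlated points. If the game has value at least $1/3$, both constraints are satisfied with probability at least $1/9$, by Jensen's inequality. Honest long codes then pass with probability at least $\tau$. Taking $\tau=1/5$ gives the gap $1/45$ versus $\ell^{-2/3}+\epsilon$.

The acceptance probability is a positive semidefinite bilinear form in the indicator vectors of the two assignments queried. So the value does not change when the two queries go to separate left and right copies of the variables. After rounding weights, we may regard the instance as a list of $m$ equations, with gap $1/50$ versus $\ell^{-1/2}$.

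Finally, replace each variable $u$ that occurs $D_u$ times by $D_u$ copies. Replace each equation on $u,u'$ by the $D_uD_{u'}$ equations between their copies, each of weight $1/(D_uD_{u'})$. The weights now sum to one at every variable. Choosing a random copy of each variable shows that the value is unchanged. ∎

### 5.2. Commuting Ramanujan Graphs

The gadget is a Ramanujan cubical complex of the kind studied by Jordan and Livné (2000) and Rungtanapirom, Stix and Vdovina (2019). We derive the properties we need from Morgenstern's theorem.

Given a system, define
$$r=\frac{\ell-1}2,\qquad R=\binom{\ell}{r}\Delta^r .$$
Let $N$ be the least number of the form $2\ell^j$, $j\ge2$, with $N\ge4\log_2(m\ell R)+5$. Set $g=N-1$.

Let $a_0$ generate $\mathbb F_q^\times$. Every prime factor of $N$ divides $q-1$, and $4\nmid N$. Hence $t^N-a_0$ is irreducible over $\mathbb F_q$ (Lidl and Niederreiter, 1997, Theorem 3.75). Let $\xi$ be a root and let $\mathbb F=\mathbb F_q(\xi)$, a field that contains $\mathbb F_{q^2}$. For $\alpha\in\mathbb F_{q^2}$ write $\bar\alpha=\alpha^q$, and define
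$$s_\alpha(t)=\begin{pmatrix}1&\bar\alpha\\ \alpha t&1\end{pmatrix},\qquad S_\sigma=\{s_\alpha:\alpha\bar\alpha=-\sigma^2\}\quad(\sigma\in\Sigma).$$
Each $S_\sigma$ has $\Delta$ elements, all of determinant $1+\sigma^2t$. Setting $t=\xi$, we also view them as elements of $\mathrm{PGL}_2(\mathbb F)$. There $s_\alpha^{-1}=s_{-\alpha}$, so $S_\sigma$ is closed under inverses.

We use the following result (Morgenstern, 1994, Theorem 4.13, where his variable $x$ is $1+\xi$).

> For odd $q$ and $\xi$ of even degree over $\mathbb F_q$, the set $S_1$ generates $\mathrm{PSL}_2(\mathbb F)$ if $1+\xi$ is a square, and $\mathrm{PGL}_2(\mathbb F)$ otherwise. The Cayley graph is nonbipartite in the first case and bipartite in the second. All its eigenvalues other than $\pm(q+1)$ have modulus at most $2\sqrt q$. Its girth is at least $\frac23\log_q$ of its number of vertices.

For $a\in\Sigma$ we have $a^{2N}=1$, so $\xi\mapsto a^2\xi$ defines an automorphism $\psi_a$ of $\mathbb F$ over $\mathbb F_q$. It has odd order, and therefore fixes $\mathbb F_{q^2}$. Put
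$$\phi_a(\omega)=\operatorname{diag}(1,a)^{-1}\,\psi_a(\omega)\operatorname{diag}(1,a).$$
This is an action of $\Sigma$ on $\mathrm{PGL}_2(\mathbb F)$ by automorphisms, and $\phi_a(s_\alpha)=s_{a\alpha}$. Thus $\phi_a(S_\sigma)=S_{a\sigma}$.

Let $\Omega_0=\mathrm{PSL}_2(\mathbb F)$, and let $\Omega_1$ be its coset that contains $S_1$. Every $\phi_a$ preserves both. Let $X_\sigma$ be the bipartite graph on disjoint copies of $\Omega_0$ and $\Omega_1$ that joins $\omega$ to $\omega s$ for $s\in S_\sigma$. Then $X_1$ is Morgenstern's graph or its double cover, and $\phi_\sigma$ maps it onto $X_\sigma$. So every $X_\sigma$ has girth at least $N>g$. By the expander mixing lemma, the number of its edges between $A\subseteq\Omega_0$ and $B\subseteq\Omega_1$ is at most
$$\Delta|A||B|/|\Omega_0|+2\sqrt{\Delta|A||B|}. \tag{5.1}$$

**Lemma 5.** *For $I\subseteq\Sigma$, the product set $\Pi_I=\prod_{\sigma\in I}S_\sigma$ does not depend on the order of the factors. Moreover:*

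*(a) For $w\in\Pi_I$ and $\sigma\in I$, there is a unique $f_\sigma(w)\in S_\sigma$ with $w\in f_\sigma(w)\Pi_{I\setminus\sigma}$. The map $w\mapsto(f_\sigma(w))_{\sigma\in I}$ is a bijection from $\Pi_I$ onto the Cartesian product of the $S_\sigma$, $\sigma\in I$.*

*(b) The sets $\Pi_I$ are disjoint, and all their elements remain distinct in $\mathrm{PGL}_2(\mathbb F)$.*

*Proof.* We work with matrices over $\mathbb F_{q^2}[t]$. Since $\ell$ is odd, distinct labels have distinct squares. We have
$$s_\alpha s_\beta=\begin{pmatrix}1+\bar\alpha\beta t&\bar\alpha+\bar\beta\\(\alpha+\beta)t&1+\alpha\bar\beta t\end{pmatrix}.$$
If $\alpha\bar\alpha\ne\beta\bar\beta$, then $\alpha+\beta\ne0$, and $\kappa=(\alpha+\beta)/(\bar\alpha+\bar\beta)$ satisfies $\kappa\bar\kappa=1$. The formula gives $s_\alpha s_\beta=s_{\kappa\bar\beta}s_{\kappa\bar\alpha}$. So $S_\sigma S_\tau=S_\tau S_\sigma$. This proves order independence and the existence of $f_\sigma(w)$.

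At $t_\sigma=-\sigma^{-2}$, a matrix $s_\alpha\in S_\sigma$ has rank one. Its column space is spanned by $(1,\alpha t_\sigma)$ and determines $\alpha$. Generators with other labels are invertible at $t_\sigma$. Thus $w(t_\sigma)$ and $f_\sigma(w)(t_\sigma)$ have the same column space, which proves uniqueness.

Now fix an order $\sigma_1,\sigma_2,\dots$ of $I$, and write $w=b_1b_2\cdots$ with $b_j\in S_{\sigma_j}$. At $t_{\sigma_j}$, the column space of $w$ is the image of that of $b_j$ under the invertible matrix $b_1\cdots b_{j-1}$. So the tuple $(f_\sigma(w))$ determines $b_1,b_2,\dots$ in turn. The map $(b_j)\mapsto(f_\sigma(w))$ is an injection from a finite set to itself, which proves (a).

For (b), suppose $w\in\Pi_I$ and $w'\in\Pi_{I'}$ are proportional at $\xi$. The entries of $w'_{11}w-w_{11}w'$ have degree at most $2\ell$ and vanish at $\xi$. Since $\xi$ has degree $N/2>2\ell$ over $\mathbb F_{q^2}$, they vanish identically. Hence $(w'_{11})^2\det w=w_{11}^2\det w'$, where $w_{11}(0)=w'_{11}(0)=1$. Comparing the parity of the order of vanishing at each $t_\sigma$ gives $I=I'$. Then $w_{11}=w'_{11}$, and so $w=w'$. ∎

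### 5.3. The Reduction

The left vertices of $G$ are the pairs $(u,\omega)$ with $u$ a left variable and $\omega\in\Omega_0$. The right vertices are the pairs $(u',\omega')$ with $u'$ a right variable and $\omega'\in\Omega_1$. Each side has $P=m|\Omega_0|$ vertices, so $p=2P$. For fixed $d$ this is polynomial in $m$. Also $q^{2N}\le p\le q^{4N}$, so $g=\Theta(\log_dp)$.

Every vertex has one *port* for each $s\in\bigcup_\sigma S_\sigma$. A port in $S_\sigma$ has label $\sigma$. The edges are created in two steps.

1. Independently, each port $s$ of each left vertex $(u,\omega)$ selects the equation $e=(u,u',a)$ with probability $\pi_e/2$, and selects nothing with probability $1/2$. If it selects $e$, it proposes an edge to $(u',\phi_a(\omega s))$, entering through the port $\phi_a(s)^{-1}$.
2. A proposal becomes an edge if no other proposal enters the same vertex through the same port.

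Such an edge has some label $\sigma$ at its left end, and label $a\sigma$ at its right end. Each port carries at most one edge, so degrees are at most $\ell\Delta\le d^2$. Parallel edges are identified. When we analyze a subgraph, we fix one proposal for each of its edges.

**Completeness.** Suppose an assignment $(\sigma_u)$ has value at least $1/50$. Let $H$ consist of the edges that come from satisfied equations $(u,u',a)$ and have label $\sigma_u$ on the left. They have label $\sigma_{u'}$ on the right, so $H$ has degree at most $\Delta\le d$.

The map $(u,\omega)\mapsto\phi_{\sigma_u}^{-1}(\omega)$, applied on both sides, is a homomorphism from $H$ to $X_1$. It sends the edge at port $s$ to the edge with generator $\phi_{\sigma_u}^{-1}(s)$, so it is injective on the edges at each vertex. Cycles therefore map to closed nonbacktracking walks. Hence $H$ has no parallel edges and has girth above $g$.

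Fix a port of a right vertex $(u',\omega')$. For each equation at $u'$, exactly one left port can reach it through that equation. The expected number of proposals entering it is thus $1/2$, and a given proposal survives with probability at least $1/2$. So $\mathbb E|E(H)|\ge\Delta P/200$.

Each of the $P\ell\Delta$ independent selections affects $|E(H)|$ by at most $4$. By the bounded differences inequality, $|E(H)|\ge\Delta P/400$ with probability $1-e^{-\Omega(P)}$. This proves the first item of Theorem 4.

### 5.4. Soundness

Given a subgraph $H$, choose at each vertex a most frequent label among its edges in $H$. Call its other edges *stray* at that vertex. A vertex is *$h$-mixed* if it has at least $3h$ stray edges.

The next lemma shows that mixed vertices are rare. The idea of finding cycles between two consecutive layers around a base point is familiar from extremal problems in the hypercube (e.g., Conlon, 2010).

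**Lemma 6.** *Let $H\subseteq G$ have girth above $g$, and let $1\le h\le\Delta/16$ be an integer. Let $Z$ be the set of $h$-mixed vertices on one side, and $Y$ the set of nonisolated vertices on the other side. Then $|Z|\le16\Delta|Y|/h^2$.*

*Proof.* We first pass to a cover in which the automorphisms disappear. Over each vertex $(u,\omega)$ place the $\ell$ vertices $(u,b,\eta)$ with $b\in\Sigma$ and $\eta=\phi_b^{-1}(\omega)$. Call $\eta$ the *position*. Lift an edge that comes from $(u,u',a)$ by joining sheet $b$ on the left to sheet $ab$ on the right.

The resulting graph $\tilde H$ covers $H$, so its girth is above $g$. On either side, the lift of the edge at port $s$ leads from $(u,b,\eta)$ to a vertex in position $\eta\,\phi_b^{-1}(s)$. We rename this port $\phi_b^{-1}(s)$, which only permutes the labels at the vertex. Each edge now multiplies the position by its port. Let $\tilde Z,\tilde Y$ be the preimages of $Z,Y$.

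Let $\Pi^{(j)}=\bigcup_{|I|=j}\Pi_I$. By Lemma 5 and $\ell=2r+1$, we have $|\Pi^{(r)}|=R$ and $|\Pi^{(r+1)}|=\Delta R$. For $o\in\mathrm{PGL}_2(\mathbb F)$ define
$$U_o=\{y\in\tilde Y:\ o\in\operatorname{position}(y)\,\Pi^{(r)}\},$$
and let $V_o$ be the set of vertices of $\tilde Z$ with at least two neighbors in $U_o$. Then $|U_o|\le m\ell R$ and $\sum_o|U_o|=\ell|Y|R$.

*Each $V_o$ is small.* Form a multigraph on $U_o$ with one edge for each $x\in V_o$, joining two of its neighbors. If $|V_o|>2|U_o|$, repeatedly deleting vertices of degree at most two leaves a nonempty multigraph of minimum degree at least three. Breadth first search then finds a cycle of length at most $2\log_2|U_o|+2$. This gives a cycle in $\tilde H$ of length at most $4\log_2(m\ell R)+4\le g$, a contradiction. Hence $|V_o|\le2|U_o|$.

*Each mixed vertex lies in many $V_o$.* Fix $x\in\tilde Z$ in position $\eta$. We can choose two sets $A,B$ of $h$ edges at $x$ with no label in common. If some label has at least $h$ edges, take $A$ from the most frequent label and $B$ from the stray edges. Otherwise, collect whole labels until they hold between $h$ and $2h$ edges. Take $A$ from these and $B$ from the rest.

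Choose $w\in\Pi^{(r+1)}$ uniformly, say $w\in\Pi_I$, and set $o=\eta w$. Call the edge at port $s\in S_\sigma$ *active* if $\sigma\in I$ and $f_\sigma(w)=s$. An active edge ends in $U_o$, because $o\in\eta s\,\Pi_{I\setminus\sigma}$.

By Lemma 5, $I$ is uniform, and given $I$ the $f_\sigma(w)$ are independent and uniform. So two edges with different labels are both active with probability
$$\frac{(r+1)r}{\ell(\ell-1)\Delta^2}\ge\frac1{4\Delta^2}.$$
Any $j$ distinct edges are all active with probability at most $\Delta^{-j}$. By the Bonferroni inequality, some pair in $A\times B$ is active with probability at least
$$\frac{h^2}{4\Delta^2}-\frac{h^3}{\Delta^3}-\frac{h^4}{\Delta^4}\ \ge\ \frac{h^2}{8\Delta^2}.$$
Thus $x$ belongs to at least $Rh^2/(8\Delta)$ of the sets $V_o$.

Combining the two bounds,
$$\ell|Z|\frac{Rh^2}{8\Delta}\le\sum_o|V_o|\le2\sum_o|U_o|=2\ell|Y|R. \qquad ∎$$

It remains to count edges that follow the chosen labels. Set $B_0=2^{14}$. A *marking* gives each vertex a label or a star, with at most $B_0P/\Delta$ stars on each side. An edge is *consistent* with a marking if it has an unstarred endpoint, and its label at each unstarred endpoint equals the mark there.

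**Lemma 7.** *If the system has value at most $\ell^{-1/2}$, then with probability $1-e^{-\Omega(P)}$ every marking has $O(\sqrt\Delta\,P)$ consistent edges.*

*Proof.* Fix a marking. Among the vertices $(u,\cdot)$, let $\alpha_{u,\sigma}$ be the fraction marked $\sigma$, and let $\beta_u$ be the fraction starred. By (5.1), the expected number of consistent proposals with no starred endpoint is at most
$$\frac{|\Omega_0|}2\sum_{e=(u,u',a)}\pi_e\sum_\sigma\Big(\Delta\,\alpha_{u,\sigma}\alpha_{u',a\sigma}+2\sqrt{\Delta\,\alpha_{u,\sigma}\alpha_{u',a\sigma}}\Big)\le\frac P2\big(\Delta\ell^{-1/2}+2\sqrt\Delta\big).$$
For the first term, consider an independent random assignment that gives $u$ the label $\sigma$ with probability at least $\alpha_{u,\sigma}$. For the second, use Cauchy–Schwarz.

Let $\beta\le B_0/\Delta$ be the average of $\beta_{u'}$ over right variables. By (5.1), Cauchy–Schwarz and concavity, the expected number of consistent proposals with a starred right endpoint is at most
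$$\frac{|\Omega_0|}2\sum_e\pi_e\sum_\sigma\Big(\Delta\,\alpha_{u,\sigma}\beta_{u'}+2\sqrt{\Delta\,\alpha_{u,\sigma}\beta_{u'}}\Big)\le\frac P2\big(\Delta\beta+2\sqrt{\Delta\ell\beta}\big).$$
Starred left endpoints are treated in the same way. Since $\Delta=2\ell+2$, the total expectation is at most $T=C_2\sqrt\Delta\,P$ for an absolute constant $C_2\ge1$.

The count is a sum of independent indicators, one for each left port. By the Chernoff bound, it exceeds $6T$ with probability at most $2^{-6T}$. A union bound over the at most $(\ell+1)^{2P}$ markings completes the proof. ∎

*Proof of the second item of Theorem 4.* Assume the conclusion of Lemma 7, and let $H\subseteq G$ have girth above $g$. Put $h_0=\lfloor\Delta/16\rfloor\ge\Delta/32$. Star the $h_0$-mixed vertices, and mark every other vertex with its most frequent label. By Lemma 6 this is a marking. Every edge of $H$ is of one of three kinds.

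*Consistent edges.* There are $O(\sqrt\Delta\,P)$ of them.

*Edges that are stray at an unstarred vertex.* By Lemma 6, each side contributes at most
$$3P+3\sum_{h=1}^{h_0}\min\{P,\ 16\Delta P/h^2\}=O(\sqrt\Delta\,P).$$

*Edges between two stars.* No nonempty subgraph of $H$ has minimum degree at least $2\Delta$. Indeed, a label accounts for at most $\Delta$ edges at a vertex, so every vertex would be $h_0$-mixed in that subgraph. For large $\Delta$, Lemma 6 would then make each of its sides smaller than the other. The stars therefore span at most $2\Delta\cdot2B_0P/\Delta=O(P)$ edges.

Altogether, $H$ has $O(\sqrt d\,p)$ edges. ∎

### 5.5. From Graphs to Distributions

*Proof of Theorem 2.* Take $G$ from Theorem 4, and greedily partition its edges into $D=2d^2$ matchings, some possibly empty. To sample from $p^*$, pick one of these matchings uniformly. Give the two ends of each of its edges a common uniform sign, and give each unmatched vertex a uniform sign, all independently.

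Under $p^*$ all means vanish. The covariance of a pair is $1/D$ if it is an edge of $G$, and zero otherwise. The weights (3.1) of $p^*$ therefore equal a constant $w=w(d,\zeta)>0$ on $G$, and zero elsewhere.

If the formula is satisfiable, Lemma 3 gives $\mathrm{OPT}^*\ge wc_1dp$. Take $\epsilon=w$, and suppose a learner as in the statement returns a model with edge set $E$. By Lemma 3 again,
$$128\,|E\cap E(G)|\ \ge\ (c_1/c)\sqrt d\,p-p .$$
For a small enough absolute constant $c$, the graph $E\cap E(G)$ has girth above $g$ and more than $C_1\sqrt d\,p$ edges. This can be checked in polynomial time, and no such subgraph exists if the formula is unsatisfiable. The reduction fails with probability at most $0.01$, so the learner would put NP in BPP. ∎

## 6. Removing the Degree Bound

Now consider the maximum weight subgraph of girth above $g$, with no restriction on degrees. Theorem 4 shows that, when $g$ is part of the input, this problem has no constant factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 3 gives a new upper bound.

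**Theorem 5.** *For $g\ge4$ and $k=\lfloor g/2\rfloor$, this problem has a randomized polynomial time approximation algorithm with factor*
$$O\big(p^{(k-1)/(k\lfloor3k/2\rfloor)}\big).$$
*In particular, the maximum weight subgraph without 4-cycles can be approximated within $O(p^{1/6})$.*

*Proof.* Let $s=\lfloor k/2\rfloor+1$, $b=\lceil16\,p^{1/(s+\gamma(k-s))}\rceil$ and $a^*=\max\{4,b^\gamma\}$.

Consider a graph of girth above $2k$ with $p'\le p$ nonisolated vertices. Let $U$ be its set of vertices of degree at least $b$, and write the sum of their degrees as $ap'$. We claim that $a<a^*$.

Suppose not. Join $U$ to a separate copy of the $p'$ vertices according to adjacency. This bipartite graph has $ap'$ edges and girth above $2k$, and $|U|\le ap'/b$. Repeatedly delete vertices of $U$ of degree below $b/2$, and other vertices of degree below $a/2$. Fewer than $ap'$ edges are deleted, so a nonempty graph remains.

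In that graph, the nonbacktracking walks of length $k$ from a vertex of $U$ have distinct endpoints. There are at least $(b/4)^{\lceil k/2\rceil}(a/4)^{\lfloor k/2\rfloor}$ such walks. The number of possible endpoints is at most $p$ for odd $k$, and at most $ap/b$ for even $k$. In both cases $b^sa^{k-s}\le4^kp$. But $a\ge b^\gamma$ gives $b^sa^{k-s}\ge16^sp>4^kp$. This proves the claim.

Let $H$ be an optimal graph, with its edges ordered by nonincreasing weight. Put an edge in $H_1$ if each endpoint meets fewer than $b$ earlier edges. Then $H_1$ has degree at most $b$. By the claim, a prefix with $p'$ nonisolated vertices has at most $a^*p'$ edges outside $H_1$. Kruskal's forest for $H$ has at least $p'/2$ edges in that prefix. Summing over prefixes as in Theorem 3,
$$w(H)\le W_b+2a^*\,w(F),$$
where $F$ is a maximum weight spanning forest.

We return the heavier of $F$ and the graph given by Theorem 3 with $d=\min\{b,p\}$. The factor is $O(b^\gamma)$, and $\gamma/(s+\gamma(k-s))=(k-1)/(k\lfloor3k/2\rfloor)$.

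Finally, a graph without 4-cycles has a bipartite subgraph with at least half its weight, and that subgraph has girth above 4. The last claim is thus the case $k=2$. ∎

## 7. Discussion

High girth makes weakly coupled models resemble trees for the purpose of inference. For agnostic learning the resemblance is only partial. The best tree can be found exactly. At logarithmic girth, an efficient learner that must return a model of the class loses a factor of order $\sqrt d$ in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. One convex program followed by the greedy rule attains this factor, whereas the greedy rule alone can lose a factor of order $d$ in weight.

Our guarantee concerns likelihood. Belief propagation is accurate for the returned model, but under misspecification the conditionals of that model need not be close to those of $p^*$. We have also made no attempt to optimize the constants.

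The lower bound uses girth that grows with $p$. For fixed girth we do not know whether the exponent $(k-1)/(2k-1)$ is optimal. The first open case is that of 4-cycles, where our factors are $d^{1/3}$ and $p^{1/6}$.
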